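\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nH}[1]{\lVert #1\rVert_{\cH}}
\newcommand{\nV}[1]{\lVert #1\rVert_{\cP_V}}
\newcommand{\nI}[1]{\lVert #1\rVert_{\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{assK}{Assumption K1}
\newtheorem*{assV}{Assumption V1}
\newtheorem*{assVV}{Assumption V2}
\newtheorem{remark}{Remark}

\title[Well-posedness of the Regularized SVGF]{A Short Proof of Well-posedness for the
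Regularized Stein Variational Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Regularized Stein Variational Gradient Flow of He, Balasubramanian, Sriperumbudur and Lu
is a transport equation whose velocity involves the inverse of an operator that depends on the
solution. We give a short proof of their existence and uniqueness theorem, with the same moment
bound. The proof never estimates the inverse. It works with the linear variational equation
that the velocity solves, and subtracting two such equations gives the only perturbation
estimate needed. The same estimate proves their stability theorem. Neither global existence nor
stability requires a finite initial KL-divergence, so both apply to empirical measures.
\end{abstract}

\maketitle

\noindent\textbf{MSC Subject Classification.} 35Q62, 35Q49, 46E22, 82C22.
\smallskip

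\noindent\textbf{Keywords.} Stein variational gradient descent, regularization, well-posedness,
mean-field limit, reproducing kernel Hilbert space.

\section{Introduction}

Consider the problem of sampling from a density $\pi\propto e^{-V}$ on $\R^d$ when only the
potential $V$ is available. Stein Variational Gradient Descent \cite{LW16,Liu17} does this with
deterministic interacting particles. Its mean-field limit, the Stein Variational Gradient Flow
(SVGF), moves a measure $\rho$ against the Wasserstein gradient $\nabla\log(\rho/\pi)$ of the
KL-divergence, after smoothing it with the kernel operator
$\cT_{k,\rho}f=\int k(\cdot,y)f(y)\,d\rho(y)$. To undo most of this smoothing, He,
Balasubramanian, Sriperumbudur and Lu \cite{HBSL} introduced the Regularized SVGF (R-SVGF),
\begin{equation}\label{eq:pde}
\partial_t\rho_t+\nabla\cdot(\rho_t\,U[\rho_t])=0,\qquad
U[\rho]=-\big((1-\nu)\cT_{k,\rho}+\nu I\big)^{-1}\cT_{k,\rho}\nabla\log\frac{\rho}{\pi},
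\end{equation}
where $\nu\in(0,1]$. The choice $\nu=1$ gives the SVGF, and $\nu\to0$ formally gives the
Wasserstein gradient flow.

The theory of \eqref{eq:pde} rests on the existence and uniqueness theorem
\cite[Theorem 7]{HBSL}, which all the continuous-time results of that paper presuppose. This
theorem is our main subject, together with the stability estimate \cite[Theorem 8]{HBSL} that
accompanies it. The proofs in \cite{HBSL}, the only ones we know of for $\nu<1$, extend the
treatment of $\nu=1$ by Lu, Lu and Nolen \cite{LLN}. They control the size of the velocity by
a regularized Stein-Fisher information, and control that in turn by a Wasserstein distance,
using a lemma of Gorham and Mackey \cite{GM17}. They obtain the dependence of the velocity on
the measure from a resolvent identity and Taylor expansions of the kernel, once for existence
and again for stability. Local solutions are continued by means of the decay of the
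KL-divergence.

In this work, we use only the fact that $u=U[\rho]$ solves
\[
\nu\langle u,f\rangle_{\cH}+(1-\nu)\int u\cdot f\,d\rho=\int(\nabla\cdot f-\nabla V\cdot f)\,d\rho
\]
for all $f$ in the vector-valued reproducing kernel Hilbert space (RKHS) $\cH$ of $k$. Although
$U[\rho]$ is nonlinear in $\rho$, this equation is affine in $\rho$. Comparing two velocities
therefore amounts to integrating one scalar function against the difference of two measures.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We prove \cite[Theorem 7]{HBSL} in full, including its explicit moment bound
(Theorem~\ref{thm:main}). One short estimate (Lemma~\ref{lem:key}) does the work of Lemmas 2, 3
and 4 and Proposition 5 of \cite{HBSL}. It shows that the characteristic flow solves a Banach
space ODE with a locally Lipschitz right-hand side of linear growth. Hence no Lyapunov function
is needed for global existence.
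\item From the same lemma we prove \cite[Theorem 8]{HBSL}, with a constant that is never larger
and that stays finite for initial measures of infinite KL-divergence (Theorem~\ref{thm:stab}).
\item We derive the KL dissipation identity, which the moment bound requires, without
differentiating a density (Proposition~\ref{prop:diss}). The convergence estimates of
\cite[Theorems 2 and 4]{HBSL} follow for the solutions constructed here
(Corollary~\ref{cor:conv}).
\end{enumerate}
No result of \cite{HBSL} is used. We do not revisit its comparison with the Wasserstein
gradient flow or its time discretization.

Several ingredients come from earlier work. The space of flow maps, the reduction of uniqueness
to a linear equation, and the use of Dobrushin's coupling \cite{Dob79} are as in
\cite{LLN,HBSL}. The variational equation is the optimality condition of the problem that
defines the velocity in \cite[Proposition 2]{HBSL}; see \cite{DWLZ} for related quadratic
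formulations. Subtracting two coercive equations and testing with the difference of their
solutions is the argument of Strang's first lemma in finite element analysis
\cite[Section 4.1]{Cia78}. A Lipschitz bound for a regularized kernel witness function, in which
the inverted operator does not move with the solution, appears in \cite[Lemma B.4]{DrMMD}.
Computing the KL-divergence through the Jacobian of a transport map is classical; see
\cite{LW16,Liu17} and \cite[Appendix B]{HSX}. For $\nu=1$ and a particular unbounded kernel,
\cite{BBK} already uses linearly growing moment bounds to improve the stability constant of
\cite{LLN}. Finite-particle convergence rates for the regularized dynamics are studied in
\cite{HBBG}.

\subsection{Organization}
Section~\ref{sec:prelim} collects the assumptions and the textbook facts we use.
Section~\ref{sec:rsvgf} defines the velocity and proves the perturbation estimate.
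Section~\ref{sec:diss} treats the KL-divergence along the flow. Existence and uniqueness are
proved in Section~\ref{sec:exist}, and stability in Section~\ref{sec:stab}.

\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|_2$ is the spectral norm, and $\nabla_1,\nabla_2$ act on the first and second
arguments of $k$.
\item $\cP_V$ is the set of probability measures on $\R^d$ with
$\nV{\rho}:=\int(1+V)\,d\rho<\infty$, with the topology of weak convergence. $\cP_p$ is the set
of those with finite $p$-th moment, and $\cW_p$ is the Wasserstein-$p$ distance.
\item $\Phi_\#\rho$ is the push-forward of $\rho$ by $\Phi$, and $\id$ is the identity map of $\R^d$.
\item $\KL(\rho|\pi)\in[0,\infty]$ is the KL-divergence, and
$I(\rho|\pi)=\int|\nabla\log(\rho/\pi)|^2d\rho$.
\item $Y:=\id+C_b(\R^d;\R^d)$, with the uniform distance $\nI{\Phi-\Psi}$.
\item $\cS f:=\nabla\cdot f-\nabla V\cdot f$ is the Stein operator.
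\end{itemize}

\section{Preliminaries}\label{sec:prelim}

The following two assumptions are in force throughout.

\begin{assK}
The kernel $k:\R^d\times\R^d\to\R$ is symmetric, positive definite and $C^4$, and its
derivatives of orders $0$ to $4$ are bounded.
\end{assK}

\begin{assV}
$V\in C^2(\R^d)$ is nonnegative, $e^{-V}$ is integrable, and $\|\nabla^2V\|_2\le L$ for some
$L>0$.
\end{assV}

Assumption V1 of \cite{HBSL} contains further growth conditions, which we do not need.
Since $0\le V(x-\nabla V(x)/L)\le V(x)-|\nabla V(x)|^2/(2L)$, we have
\begin{equation}\label{eq:V}
|\nabla V|^2\le 2LV,\qquad\text{and hence}\qquad|\nabla V|\le C_{1,0}(1+V)
\end{equation}
for some $C_{1,0}<\infty$. We fix any such constant; the one so named in \cite{HBSL} is a valid
choice.

Let $\cH_k$ be the RKHS of $k$, and let $\cH:=\cH_k^d$.

\begin{proposition}[{\cite[Lemma 4.34 and Corollary 4.36]{SC08}}]\label{prop:rkhs}
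Every $g\in\cH_k$ is $C^2$, and for multi-indices with $|\alpha|,|\beta|\le2$,
\[
\partial^\alpha g(x)=\langle g,\partial_1^\alpha k(x,\cdot)\rangle_{\cH_k},\qquad
\langle\partial_1^\alpha k(x,\cdot),\partial_1^\beta k(y,\cdot)\rangle_{\cH_k}
=\partial_1^\alpha\partial_2^\beta k(x,y).
\]
\end{proposition}

By the Cauchy--Schwarz inequality, every $f\in\cH$ with $\nH f\le1$ therefore satisfies, on all
of $\R^d$,
\begin{equation}\label{eq:kappa}
|f|\le\kappa_0,\qquad\|\nabla f\|_2\le\kappa_1,\qquad|\nabla\cdot f|\le\kappa_2,\qquad
|\nabla(\nabla\cdot f)|\le\kappa_3.
\end{equation}
Here $\kappa_0^2,\kappa_1^2,\kappa_2^2,\kappa_3^2$ are the suprema over the diagonal of $k$,
$\|\nabla_1\nabla_2k\|_2$, $\nabla_1\cdot\nabla_2k$ and
$\|\nabla_1\nabla_2(\nabla_1\cdot\nabla_2k)\|_2$, respectively. In \cite{HBSL}, $\kappa_0$ is
written $\|k\|_\infty$.

We also need the method of characteristics for a \emph{given} vector field. Part (i) below is
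contained in \cite[Lemma 8.1.6 and Proposition 8.1.8]{AGS}, and part (ii) is Liouville's formula.

\begin{proposition}\label{prop:linear}
Let $v:[0,T]\times\R^d\to\R^d$ be bounded, continuous, and Lipschitz in $x$ uniformly in $t$.
Let $\Psi$ be its flow: $\partial_t\Psi_t=v_t\circ\Psi_t$ and $\Psi_0=\id$.
\begin{itemize}
\item[(i)] For each probability measure $\rho_0$, the curve $\sigma_t=(\Psi_t)_\#\rho_0$ is the
unique weakly continuous curve of probability measures that starts at $\rho_0$ and solves
$\partial_t\sigma_t+\nabla\cdot(\sigma_tv_t)=0$ in distributions.
\item[(ii)] If $\nabla v$ exists and is continuous, then $\Psi_t$ is a $C^1$ diffeomorphism and
$\log\det\nabla\Psi_t=\int_0^t(\nabla\cdot v_s)\circ\Psi_s\,ds$.
\end{itemize}
\end{proposition}

\section{Regularized SVGF in Variational Form}\label{sec:rsvgf}

Let $\rho$ be a probability measure with $\int|\nabla V|\,d\rho<\infty$. By \eqref{eq:kappa},
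\[
a_\rho(f,g):=\nu\langle f,g\rangle_{\cH}+(1-\nu)\int f\cdot g\,d\rho
\]
is an equivalent inner product on $\cH$, and $f\mapsto\int\cS f\,d\rho$ is a bounded linear
functional. The Riesz theorem gives a unique $U[\rho]\in\cH$ such that
\begin{equation}\label{eq:var}
a_\rho(U[\rho],f)=\int\cS f\,d\rho\qquad\text{for all }f\in\cH.
\end{equation}
Taking $f=U[\rho]$, we get
\begin{equation}\label{eq:test}
\nu\nH{U[\rho]}^2\le I_\nu(\rho|\pi):=\int\cS U[\rho]\,d\rho
\le\Big(\kappa_2+\kappa_0\int|\nabla V|\,d\rho\Big)\nH{U[\rho]}.
\end{equation}

\begin{remark}\label{rem:same}
With $\iota:\cH\to L_2^d(\rho)$ the inclusion, \eqref{eq:var} reads
\[
U[\rho]=\big((1-\nu)\iota^*\iota+\nu I\big)^{-1}
\int\big(\nabla_1k(y,\cdot)-\nabla V(y)k(y,\cdot)\big)\,d\rho(y).
\]
This is how \cite{HBSL} interprets the velocity in \eqref{eq:pde} for a general measure, and
$I_\nu$ is the regularized Stein-Fisher information of that paper.
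\end{remark}

\begin{lemma}[Dependence of the velocity on the measure]\label{lem:key}
Let $\nabla V$ be integrable under $\rho$ and $\sigma$. For any coupling $X\sim\rho$,
$X'\sim\sigma$,
\begin{align*}
\nu\nH{U[\rho]-U[\sigma]}\le{}&\big(\kappa_3+2(1-\nu)\kappa_0\kappa_1\nH{U[\rho]}\big)\,\E|X-X'|\\
&+\E\big[\kappa_1|\nabla V(X)|\,|X-X'|+\kappa_0|\nabla V(X)-\nabla V(X')|\big].
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $u=U[\rho]$. Subtracting the equations \eqref{eq:var} for $\rho$ and $\sigma$ gives
\begin{equation}\label{eq:diff}
a_\sigma(u-U[\sigma],f)=\int\big(\cS f-(1-\nu)\,u\cdot f\big)\,d(\rho-\sigma)
\qquad\text{for all }f\in\cH.
\end{equation}
We may assume $u\neq U[\sigma]$. Let $f$ be the unit vector of $\cH$ in the direction of
$u-U[\sigma]$. The left side is then at least $\nu\nH{u-U[\sigma]}$. The right side is
$\E[g(X)-g(X')]$, where $g=\nabla\cdot f-(1-\nu)u\cdot f-\nabla V\cdot f$. By \eqref{eq:kappa},
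$\nabla\cdot f$ is $\kappa_3$-Lipschitz, $u\cdot f$ is $2\kappa_0\kappa_1\nH u$-Lipschitz, and
\[
|(\nabla V\cdot f)(x)-(\nabla V\cdot f)(x')|
\le\kappa_1|\nabla V(x)|\,|x-x'|+\kappa_0|\nabla V(x)-\nabla V(x')|.\qedhere
\]
\end{proof}

Now fix $\rho_0\in\cP_V$ and let $\Phi,\Psi\in Y$. We have
$|\nabla V\circ\Phi|\le|\nabla V|+L\nI{\Phi-\id}$, which is $\rho_0$-integrable. Thus
\eqref{eq:test}, and Lemma~\ref{lem:key} with the coupling $(\Phi,\Psi)_\#\rho_0$, give
\begin{equation}\label{eq:onY}
\begin{aligned}
\nH{U[\Phi_\#\rho_0]}&\le C(1+\nI{\Phi-\id}),\\
\nH{U[\Phi_\#\rho_0]-U[\Psi_\#\rho_0]}&\le C(1+\nI{\Phi-\id})\,\nI{\Phi-\Psi},
\end{aligned}
\end{equation}
where $C$ depends only on $k$, $V$, $\nu$ and $\rho_0$.

We use the two notions of solution from \cite{LLN,HBSL}. A \emph{characteristic flow} is a curve
$\Phi\in C^1([0,T];Y)$ such that
\begin{equation}\label{eq:cf}
\partial_t\Phi_t=U[\rho_t]\circ\Phi_t,\qquad\rho_t=(\Phi_t)_\#\rho_0,\qquad\Phi_0=\id.
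\end{equation}
A \emph{weak solution} of \eqref{eq:pde} is a curve $\rho\in C([0,\infty);\cP_V)$ starting at
$\rho_0$ such that $\nV{\rho_t}$ is bounded on bounded time intervals and, for all
$\phi\in C_c^\infty([0,\infty)\times\R^d)$,
\[
\int_0^\infty\!\!\int\big(\partial_t\phi+\nabla\phi\cdot U[\rho_t]\big)\,d\rho_t\,dt
+\int\phi(0,\cdot)\,d\rho_0=0.
\]

\section{Dissipation and Convergence in Continuous Time}\label{sec:diss}

In this section $\Phi$ is a characteristic flow from $\rho_0\in\cP_V$; its construction in
Section~\ref{sec:exist} uses only \eqref{eq:kappa} and \eqref{eq:onY}. By \eqref{eq:onY}, the
curve $u_t:=U[\rho_t]$ is continuous in $\cH$, so both parts of Proposition~\ref{prop:linear}
apply to $u$. We write
\[
\ell(t):=\int_0^t\nH{u_s}\,ds.
\]

\begin{proposition}\label{prop:diss}
The function $t\mapsto\nV{\rho_t}$ is finite and continuous, and the following hold.
\begin{itemize}
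\item[(i)] $\nV{\rho_t}\le\nV{\rho_0}\exp(C_{1,0}\kappa_0\ell(t))$.
\item[(ii)] $\KL(\rho_t|\pi)=\KL(\rho_0|\pi)-\int_0^tI_\nu(\rho_s|\pi)\,ds$, and
$\ell(t)\le\sqrt{t\,\KL(\rho_0|\pi)/\nu}$.
\item[(iii)] $\nV{\rho_t}\le\nV{\rho_0}+\kappa_2^2t/(4\nu)$, and
$\ell(t)\le\kappa_2t/\nu+\sqrt{t\nV{\rho_0}/\nu}$.
\end{itemize}
\end{proposition}

Part (iii) is used only to improve the stability constant.

\begin{proof}[Proof of Proposition~\ref{prop:diss}]
By \eqref{eq:V} and \eqref{eq:kappa},
$\partial_t\log(1+V\circ\Phi_t)\le C_{1,0}\kappa_0\nH{u_t}$. Hence
$1+V\circ\Phi_t\le(1+V)e^{C_{1,0}\kappa_0\ell(t)}$. Integrating against $\rho_0$ gives (i), and
dominated convergence gives the continuity.

Fix $t>0$. By Liouville's formula and the chain rule,
\[
G_t:=\log\det\nabla\Phi_t-V\circ\Phi_t+V=\int_0^t(\cS u_s)\circ\Phi_s\,ds.
\]
The integrand is bounded in absolute value by a constant multiple of $1+|\nabla V|$. So
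$G_t\in L_1(\rho_0)$, and Fubini's theorem, \eqref{eq:test} and the Cauchy--Schwarz inequality
give
\begin{equation}\label{eq:G}
\int G_t\,d\rho_0=\int_0^tI_\nu(\rho_s|\pi)\,ds\ge\frac{\nu\,\ell(t)^2}{t}.
\end{equation}
By a change of variables, $(\Phi_t^{-1})_\#\pi=e^{G_t}\pi$. The KL-divergence is unchanged when
both measures are pushed forward by the same diffeomorphism, so
\[
0\le\KL(\rho_t|\pi)=\KL(\rho_0|e^{G_t}\pi)=\KL(\rho_0|\pi)-\int G_t\,d\rho_0.
\]
With \eqref{eq:G}, this proves (ii).

Finally, $\log\det\nabla\Phi_t\le\kappa_2\ell(t)$, so \eqref{eq:G} also gives
\[
0\le\nV{\rho_t}\le\nV{\rho_0}+\kappa_2\ell(t)-\nu\,\ell(t)^2/t.
\]
Maximizing the right side over $\ell(t)$ gives the first bound in (iii), and solving the
quadratic inequality for $\ell(t)$ gives the second.
\end{proof}

The next result is not needed later. It combines part (ii) with the spectral inequality used in
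\cite{HBSL}, whose short proof we repeat.

\begin{corollary}[Convergence to equilibrium]\label{cor:conv}
Let $\Phi$ be defined for all $t\ge0$, let $\nu<1$, and put $\varepsilon=\nu/(1-\nu)$. Suppose
that $\KL(\rho_0|\pi)<\infty$ and that, for $t>0$, $\rho_t$ has a positive $C^1$ density with
$\nabla\log(\rho_t/\pi)=\cT_{k,\rho_t}^{\gamma_t}h_t$, where $\gamma_t\in(0,\frac12]$ and
$h_t\in L_2^d(\rho_t)$. Let $b(t):=\varepsilon^{2\gamma_t}\|h_t\|_{L_2^d(\rho_t)}^2$ be
measurable. Then
\[
\int_0^\infty I(\rho_t|\pi)\,dt\le(1-\nu)\KL(\rho_0|\pi)+\int_0^\infty b(t)\,dt.
\]
If also $2\lambda\KL(\cdot|\pi)\le I(\cdot|\pi)$ for some $\lambda>0$, then, with
$c=2\lambda/(1-\nu)$,
\[
\KL(\rho_T|\pi)\le e^{-cT}\KL(\rho_0|\pi)+\frac1{1-\nu}\int_0^Te^{-c(T-t)}b(t)\,dt.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Drop the index $t$, and write $w=\nabla\log(\rho/\pi)$ and $\cT=\iota\iota^*=\cT_{k,\rho}$. For
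$f\in\cH$, both $\rho f$ and $\nabla\cdot(\rho f)=(\cS f+w\cdot f)\rho$ are integrable, so
$\int\cS f\,d\rho=-\int w\cdot f\,d\rho$. Hence
$(1-\nu)U[\rho]=-(\iota^*\iota+\varepsilon)^{-1}\iota^*w=-\iota^*(\cT+\varepsilon)^{-1}w$. With
inner products in $L_2^d(\rho)$, it follows that
\[
I(\rho|\pi)-(1-\nu)I_\nu(\rho|\pi)
=\langle w,\varepsilon(\cT+\varepsilon)^{-1}w\rangle
=\langle h,\varepsilon\cT^{2\gamma}(\cT+\varepsilon)^{-1}h\rangle\le b,
\]
because $s^{2\gamma}\varepsilon^{1-2\gamma}\le s+\varepsilon$ for $s\ge0$. By
Proposition~\ref{prop:diss}(ii), $\KL(\rho_t|\pi)$ is locally absolutely continuous and
$(1-\nu)\frac{d}{dt}\KL(\rho_t|\pi)\le b(t)-I(\rho_t|\pi)$ almost everywhere. Integration gives
the first claim, and Gronwall's inequality gives the second.
\end{proof}

\section{Existence and Uniqueness}\label{sec:exist}

We now prove the main result.

\begin{theorem}[{\cite[Theorem 7]{HBSL}}]\label{thm:main}
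Suppose Assumptions K1 and V1 hold, and let $\nu\in(0,1]$ and $\rho_0\in\cP_V$.
\begin{itemize}
\item[(i)] For every $T>0$, equation \eqref{eq:cf} has exactly one solution $\Phi\in C^1([0,T];Y)$.
\item[(ii)] The curve $\rho_t=(\Phi_t)_\#\rho_0$ is the only weak solution of \eqref{eq:pde} in
$C([0,\infty);\cP_V)$ that starts at $\rho_0$.
\end{itemize}
For all $t\ge0$, this solution satisfies
\begin{equation}\label{eq:moment}
\nV{\rho_t}\le\nV{\rho_0}\exp\big(C_{1,0}\,\nu^{-1/2}\kappa_0\,\KL(\rho_0|\pi)^{1/2}t^{1/2}\big).
\end{equation}
\end{theorem}

\begin{remark}
The bound \eqref{eq:moment} says nothing when $\KL(\rho_0|\pi)=\infty$. In \cite{HBSL} it is the
means of continuing local solutions, so that proof needs a finite initial KL-divergence, as its
authors point out. Here it plays no part in (i) or (ii). They also note that \eqref{eq:moment}
does not recover the bound $\nV{\rho_t}\le e^{Ct}\nV{\rho_0}$ of \cite[Theorem 2.4]{LLN} at
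$\nu=1$. Under our assumptions, Proposition~\ref{prop:diss}(iii) gives linear growth for every
$\nu\in(0,1]$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (The characteristic flow):} Equation \eqref{eq:cf} is the autonomous ODE
$\dot\Phi=F(\Phi)$ on the affine Banach space $Y$, where
\[
F(\Phi):=U[\Phi_\#\rho_0]\circ\Phi\in C_b(\R^d;\R^d).
\]
By \eqref{eq:kappa} and \eqref{eq:onY}, there is a constant $C'$ such that, for all
$\Phi,\Psi\in Y$,
\begin{align*}
\nI{F(\Phi)}&\le C'(1+\nI{\Phi-\id}),\\
\nI{F(\Phi)-F(\Psi)}&\le\kappa_1\nH{U[\Phi_\#\rho_0]}\nI{\Phi-\Psi}
+\kappa_0\nH{U[\Phi_\#\rho_0]-U[\Psi_\#\rho_0]}\\
&\le C'(1+\nI{\Phi-\id})\,\nI{\Phi-\Psi}.
\end{align*}
Thus $F$ is bounded and Lipschitz on bounded sets. The Picard--Lindel\"of theorem gives a unique
solution, which continues for as long as it stays bounded. Gronwall's inequality gives
$1+\nI{\Phi_t-\id}\le e^{C't}$, so the solution is global. This proves (i).

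By Propositions~\ref{prop:linear}(i) and~\ref{prop:diss}, $\rho_t=(\Phi_t)_\#\rho_0$ is a weak
solution. Parts (i) and (ii) of Proposition~\ref{prop:diss} together give \eqref{eq:moment}.
\medskip

\noindent\textbf{Step 2 (Uniqueness of weak solutions):} Let $\sigma$ be any weak solution
starting at $\rho_0$. Fix $T>0$ and put $v_t=U[\sigma_t]$. By \eqref{eq:V} and \eqref{eq:test},
$v_t$ is bounded in $\cH$ for $t\le T$. So $v$ is bounded, and Lipschitz in $x$ uniformly in $t$.

To see that $v$ is continuous in $t$, fix $f\in\cH$. By \eqref{eq:diff},
\[
a_{\sigma_t}(v_s-v_t,f)=\int\cS f\,d(\sigma_s-\sigma_t)-(1-\nu)\int v_s\cdot f\,d(\sigma_s-\sigma_t).
\]
As $s\to t$, we have $\sigma_s\to\sigma_t$ weakly. The first integral tends to zero because
$\cS f$ is continuous and, by \eqref{eq:V}, bounded in $L_2(\sigma_s)$ uniformly in $s$. The
second tends to zero because the functions $v_s\cdot f$ are uniformly bounded and uniformly
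Lipschitz. Hence $v_s\to v_t$ weakly in $\cH$, and in particular pointwise.

Proposition~\ref{prop:linear}(i) now gives $\sigma_t=(\Psi_t)_\#\rho_0$, where $\Psi$ is the flow
of $v$. Since $v$ is bounded, $\Psi$ is a Lipschitz curve in $Y$. It satisfies
$\Psi_t=\id+\int_0^tF(\Psi_s)\,ds$, so it is a $C^1$ solution of the ODE in Step 1. Therefore
$\Psi=\Phi$ and $\sigma=\rho$.
\end{proof}

\begin{remark}
We have taken $C^1([0,T];Y)$ with respect to the uniform distance, as the fixed point arguments
of \cite{LLN,HBSL} do. The notation section of \cite{HBSL} allows a weaker reading: $\Psi_t\in Y$
for each $t$, and \eqref{eq:cf} holds for each $x$ separately. This admits no further solutions.

Indeed, $r(t)=1+\nI{\Psi_t-\id}$ is finite and lower semicontinuous, and
$|\partial_t\Psi_t|\le C'r(t)$. If $r$ is locally bounded on an interval, Gronwall's inequality
gives $r(t)\le e^{C'T}r(s)$ for all $s,t$ in its closure. Let $N$ be the closed set of times near
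which $r$ is unbounded. If $N\ne\emptyset$, Baire's theorem gives a relatively open interval $J$
that meets $N$, with $r$ bounded on $N\cap J$. Every component of $J\setminus N$ has an endpoint
in $N\cap J$, so $r$ is bounded on $J$, a contradiction. Thus $r$ is bounded, $\Psi$ is a
Lipschitz curve in $Y$, and $\Psi=\Phi$ as in Step 2.
\end{remark}

\section{Stability}\label{sec:stab}

Lemma~\ref{lem:key} holds for any coupling, so it also compares solutions with different initial
data. We add the assumption made for this purpose in \cite{HBSL}.

\begin{assVV}
There are $q\in(1,\infty)$ and $C_V>0$ such that, for all $x,y\in\R^d$ and $\theta\in[0,1]$,
\[
|\nabla V(x)|^q\le C_V(1+V(x)),\qquad
\|\nabla^2V(\theta x+(1-\theta)y)\|_2^q\le C_V(1+V(x)+V(y)).
\]
\end{assVV}

Let $p=q/(q-1)$. The first inequality says that $(1+V)^{1/p}$ has bounded gradient. Hence
$\cP_p\subset\cP_V$, and $\nV\rho$ is bounded in terms of $V$ and the $p$-th moment of $\rho$.

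\begin{theorem}\label{thm:stab}
Suppose Assumptions K1, V1 and V2 hold. Let $\rho_1,\rho_2$ have $p$-th moments at most $R$, and
let $\rho_{1,t},\rho_{2,t}$ be the corresponding weak solutions. For $T>0$, put
$\ell_i=\int_0^T\nH{U[\rho_{i,t}]}\,dt$ and $M=\sup_{t\le T}(\nV{\rho_{1,t}}+\nV{\rho_{2,t}})$.
Then
\[
\sup_{t\le T}\cW_p(\rho_{1,t},\rho_{2,t})\le e^{\Lambda}\,\cW_p(\rho_1,\rho_2),
\]
where
\begin{equation}\label{eq:Lambda}
\Lambda=\kappa_1\ell_2+\frac{2(1-\nu)}{\nu}\kappa_0^2\kappa_1\ell_1
+\frac{\kappa_0T}{\nu}\Big(\kappa_3+(\kappa_0+\kappa_1)(C_VM)^{1/q}\Big).
\end{equation}
Moreover, $\Lambda\le C\nu^{-2}(1+T)^{1+1/q}$, where $C$ depends only on $k$, $V$, $q$ and $R$.
\end{theorem}

\begin{remark}[Comparison of constants]
Write $K_i=\KL(\rho_i|\pi)$. Inserting Proposition~\ref{prop:diss}(i) and (ii) into
\eqref{eq:Lambda} gives
\begin{align*}
\Lambda\le{}&\nu^{-1/2}\kappa_1\sqrt{TK_2}+2\nu^{-3/2}(1-\nu)\kappa_0^2\kappa_1\sqrt{TK_1}\\
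&+\frac{\kappa_0T}{\nu}\Big(\kappa_3+(\kappa_0+\kappa_1)C_V^{1/q}
\big(\nV{\rho_1}+\nV{\rho_2}\big)^{1/q}
e^{C_{1,0}\kappa_0q^{-1}\sqrt{T(K_1+K_2)/\nu}}\Big).
\end{align*}
The exponent in \cite[Theorem 8]{HBSL} is this expression with $\kappa_1$, $\kappa_3$ and
$\kappa_0+\kappa_1$ replaced by kernel constants that are at least as large. So
Theorem~\ref{thm:stab} contains that theorem, explicit constant included. The constant there is
doubly exponential in $\sqrt{T/\nu}$, and it is infinite if either initial measure is empirical.

The last bound in Theorem~\ref{thm:stab} covers empirical measures, and so justifies the
mean-field limit stated in \cite[Corollary 1]{HBSL}. If $\rho_1^N$ is the empirical measure of
$N$ independent samples from $\rho_1\in\cP_p$, then almost surely its $p$-th moments are bounded
in $N$ and $\cW_p(\rho_1^N,\rho_1)\to0$. Hence
$\sup_{t\le T}\cW_p(\rho_{1,t}^N,\rho_{1,t})\to0$ almost surely.
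\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $(X_0,X_0')$ be a $\cW_p$-optimal coupling of $\rho_1$ and $\rho_2$. Transport each variable
by its own characteristic flow, to get $X_t\sim\rho_{1,t}$ and $X_t'\sim\rho_{2,t}$. Put
$u_{i,t}=U[\rho_{i,t}]$ and $D(t)=(\E|X_t-X_t'|^p)^{1/p}$. Since the velocities are bounded on
$[0,T]$, $D$ is finite and continuous. By \eqref{eq:kappa} and Minkowski's inequality,
\[
D(t)\le D(0)+\int_0^t\big(\kappa_0\nH{u_{1,s}-u_{2,s}}+\kappa_1\nH{u_{2,s}}D(s)\big)\,ds.
\]
By Assumption V2, both $|\nabla V(x)|\,|x-x'|$ and $|\nabla V(x)-\nabla V(x')|$ are at most
$(C_V(1+V(x)+V(x')))^{1/q}|x-x'|$. Lemma~\ref{lem:key} and H\"older's inequality therefore give
\[
\nu\nH{u_{1,s}-u_{2,s}}\le\Big(\kappa_3+2(1-\nu)\kappa_0\kappa_1\nH{u_{1,s}}
+(\kappa_0+\kappa_1)(C_VM)^{1/q}\Big)D(s).
\]
By Gronwall's inequality, $\cW_p(\rho_{1,t},\rho_{2,t})\le D(t)\le e^\Lambda D(0)$ for $t\le T$.

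Finally, Proposition~\ref{prop:diss}(iii) bounds each of $\ell_1$, $\ell_2$ and $M$ by
$(1+T)/\nu$ times a constant depending only on $k$, $V$, $q$ and $R$. Substituting into
\eqref{eq:Lambda} gives the last claim.
\end{proof}

\begin{thebibliography}{CMG+24}

\bibitem[AGS08]{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, second edition, 2008.

\bibitem[BBK26]{BBK}
K.~Balasubramanian, S.~Banerjee, and A.~Korba.
Uniform-in-time propagation-of-chaos for Stein variational gradient descent.
arXiv:2607.00149, 2026.

\bibitem[Cia78]{Cia78}
P.~G. Ciarlet.
\emph{The Finite Element Method for Elliptic Problems}.
North-Holland, 1978.

\bibitem[CMG+24]{DrMMD}
Z.~Chen, A.~Mustafi, P.~Glaser, A.~Korba, A.~Gretton, and B.~K. Sriperumbudur.
(De)-regularized maximum mean discrepancy gradient flow.
arXiv:2409.14980, 2024.

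\bibitem[Dob79]{Dob79}
R.~L. Dobrushin.
Vlasov equations.
\emph{Functional Analysis and Its Applications}, 13(2):115--123, 1979.

\bibitem[DWLZ22]{DWLZ}
H.~Dong, X.~Wang, Y.~Lin, and T.~Zhang.
Particle-based variational inference with preconditioned functional gradient flow.
arXiv:2211.13954, 2022.

\bibitem[GM17]{GM17}
J.~Gorham and L.~Mackey.
Measuring sample quality with kernels.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[HBBG26]{HBBG}
Y.~He, K.~Balasubramanian, S.~Banerjee, and P.~Ghosal.
Finite-particle rates for regularized Stein variational gradient descent.
arXiv:2602.05172, 2026.

\bibitem[HBSL25]{HBSL}
Y.~He, K.~Balasubramanian, B.~K. Sriperumbudur, and J.~Lu.
Regularized Stein variational gradient flow.
\emph{Foundations of Computational Mathematics}, 25(4):1199--1257, 2025.
Statement numbers refer to arXiv:2211.07861.

\bibitem[HSX26]{HSX}
E.~Hess-Childs, D.~Slep\v{c}ev, and L.~Xu.
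Radon--Wasserstein gradient flows for interacting-particle sampling in high dimensions.
arXiv:2602.05227, 2026.

\bibitem[Liu17]{Liu17}
Q.~Liu.
Stein variational gradient descent as gradient flow.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[LLN19]{LLN}
J.~Lu, Y.~Lu, and J.~Nolen.
Scaling limit of the Stein variational gradient descent: the mean field regime.
\emph{SIAM Journal on Mathematical Analysis}, 51(2):648--671, 2019.

\bibitem[LW16]{LW16}
Q.~Liu and D.~Wang.
Stein variational gradient descent: a general purpose Bayesian inference algorithm.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[SC08]{SC08}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}.
Springer, 2008.

\end{thebibliography}
\end{document}
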